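# k-Anonymity Has No Polynomial-Time o(k)-Approximation under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A table is $k$-anonymous if each of its rows is identical to at least $k-1$ others. The $k$-Anonymity problem asks for the cheapest way to achieve this by suppressing or generalizing entries. Since 2005, the best ratio in terms of $k$ alone known to be achievable in polynomial time has been $O(k)$. We show that this order of growth is optimal under the randomized Exponential Time Hypothesis. Under that hypothesis no polynomial-time algorithm has ratio $o(k)$, even for suppression in binary tables, and even if its running time is multiplied by an arbitrary function of $k$. On the other hand, the constant in front of $k$ can be made arbitrarily small. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time algorithm for the general problem whose ratio is at most $\varepsilon k$ for all sufficiently large $k$.

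**Keywords:** Anonymity, Approximation Algorithms, Hardness of Approximation

## 1. Introduction

Removing names from a table of personal records seldom hides the people in it. A combination of ordinary attributes, such as age, occupation and town, may belong to only one person. The $k$-Anonymity model of Samarati and Sweeney (1998) therefore asks the publisher to blur entries until every published combination is shared by at least $k$ records. In the example below, hiding four entries makes the table on the left 2-anonymous.

| Age | Occupation | Town | | Age | Occupation | Town |
|---|---|---|---|---|---|---|
| 31 | Nurse | Ashby | → | * | Nurse | Ashby |
| 58 | Nurse | Ashby | → | * | Nurse | Ashby |
| 44 | Baker | Corby | → | 44 | * | Corby |
| 44 | Pilot | Corby | → | 44 | * | Corby |

Each hidden entry makes the table less useful, and minimizing the loss is NP-hard. Aggarwal, Feder, Kenthapadi, Motwani, Panigrahy, Thomas, and Zhu (2005) gave a polynomial-time algorithm that loses $O(k)$ times the optimum. This guarantee weakens as the privacy requirement grows, and Chakaravarthy, Pandit, and Sabharwal (2010) posed breaking the $O(k)$ barrier as an open problem. We show that any constant factor can be saved for large $k$ and that, under the randomized Exponential Time Hypothesis, no more can be saved in polynomial time.

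## 2. Model and Results

The input is a table with $n\ge k$ rows and $m$ attributes. Attribute $j$ comes with nested partitions of its domain, from the singletons at level $0$ to the whole domain at level $l_j$. Replacing an entry by its part at level $h$ costs $h/l_j$. For a set $S$ of rows, let $h_j(S)$ be the lowest level at which their values in attribute $j$ lie in one part, and put $d(S)=\sum_j h_j(S)/l_j$. Making the rows of $S$ identical costs $|S|\,d(S)$.

**k-Anonymity with Generalization:** *Partition the rows into clusters of size at least $k$ so as to minimize $\sum_S |S|\,d(S)$.*

We write $OPT$ for the minimum. In **k-Anonymity with Suppression** every $l_j$ is 1, so $d(S)$ is the number of columns that are not constant on $S$.

For suppression, Meyerson and Williams (2004) obtained ratio $O(k\log k)$ in time $n^{O(k)}$ and ratio $O(k\log m)$ in polynomial time. Aggarwal et al. (2005) obtained $\max\{2k-1,3k-5\}$ for generalization in polynomial time. They also showed that pairwise distances alone cannot give ratio $o(k)$. Park and Shim (2007) and Gionis and Tassa (2009) reached $O(\log k)$, but their algorithms are not polynomial when $k$ is part of the input; the latter takes time $O(n^{2k})$. Liang and Yuan (2013) gave an $m$-approximation for suppression. Against general algorithms, the lower bounds of Bonizzoni, Della Vedova, and Dondi (2007) and Chakaravarthy et al. (2010) exclude only small constant ratios.

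We use the *randomized Exponential Time Hypothesis* (ETH). It states that for some $\delta>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $u$ clauses in time $O(2^{\delta u})$. This is equivalent to the version that counts variables (Impagliazzo, Paturi, and Zane, 2001).

We prove two results.

- Under randomized ETH there is a constant $\kappa>0$ such that, for every sufficiently large $t$ and every fixed $k\ge t$, ratio $k/t$ cannot be achieved in time $O((nm)^{t^\kappa})$. This holds for suppression over a binary alphabet, and it excludes every ratio $o(k)$ in polynomial time.
- For $2\le t\le k$, ratio $O((k/t)\log t)$ can be achieved for generalization in time $n^t$ times a polynomial in the input size. Constant $t$ improves the ratio of Aggarwal et al. by any desired constant factor for large $k$, and $t=k$ recovers $O(\log k)$.

The closest lower bound we know is due to Manurangsi, Rubinstein, and Schramm (2021). They exclude ratio $o(k)$ for Densest $k$-Subgraph under an average-case hypothesis about planted cliques. Our hypothesis concerns the worst case. Our problem also has a further difficulty: one cheap cluster does not make a table cheap, so the reduction must place almost every row in such a cluster.

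Section 3 proves the lower bound, Section 4 gives the algorithm, and Section 5 lists open questions.

## 3. Hardness of Approximating k-Anonymity with Suppression

**Theorem 1** *Assume randomized ETH. There are constants $\kappa>0$ and $t_0$ such that, for all fixed integers $k\ge t\ge t_0$, no bounded-error randomized algorithm with running time $O((nm)^{t^\kappa})$ approximates $k$-Anonymity with Suppression on binary tables within a factor $k/t$.*

**Corollary 2** *Assume randomized ETH. For no function $f$ does $k$-Anonymity with Suppression on binary tables have an $o(k)$-approximation running in time $f(k)(nm)^{O(1)}$.*

**Proof** Given such an algorithm, choose $t\ge t_0$ so that $t^\kappa$ exceeds its exponent. Then fix $k\ge t$ so large that its ratio is at most $k/t$. ■

**Idea Behind the Reduction.** A row is an assignment to a small random part of a constraint system, as in the reductions of Dinur and Manurangsi (2018) and others. The row is represented by a weighted set of *patterns*, each of which records a piece of the assignment. Rows taken from one solution have a union of weight at most 1, however many of them there are.

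We discard patterns at random. If the system has no solution, any $k$ remaining rows will then have a union of weight $\Omega(k)$. If it has a solution, we need solutions that pass through almost all rows. We obtain these by making the system zero-knowledge, an idea that Feige and Kilian (1998) used for graph coloring.

**Outline of the Reduction:**

1. Convert the formula into a system of linear size with a constant gap (Section 3.1).
2. Randomize the solutions so that their local views are uniform (Section 3.2).
3. Build a table from random views (Section 3.3), and bound its cost in the two cases (Sections 3.4 and 3.5).

### 3.1 A Constraint System of Linear Size

The *scope* of a constraint is the set of its variables. All our constraints are individually satisfiable. The *defect* of an assignment is the sum, over the constraints, of the number of variables that must be changed to satisfy that constraint. Let $\mathbb F$ be the field with 49 elements.

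**Lemma 3** *Given a 3-CNF formula with $u$ clauses, in time $2^{o(u)}$ one can either find that it is unsatisfiable or construct a system on $\Theta(u)$ variables over $\mathbb F$ with the following properties. All constants, including $\Delta$, are absolute.*

*(a) Each variable is in at least one and at most $\Delta$ constraints, and each scope has size $O(u^{2/3})$.*

*(b) Each constraint is a set of affine equations or an inequation $(y,y')\ne(\alpha,\alpha')$ with $\alpha,\alpha'\in\mathbb F$.*

*(c) If the formula is satisfiable, so is the system. Otherwise every assignment has defect $\Omega(u)$.*

The combination of routing, tensor products and algebraic geometry codes used below comes from the constant-rate PCPs of Ben-Sasson, Kaplan, Kopparty, Meir, and Stichtenoth (2016). We give a direct proof of the form we need. For a linear code $D$, let $D^{\otimes j}$ be the space of $j$-dimensional arrays whose axis-parallel lines all lie in $D$. Its distance is the $j$-th power of the distance of $D$. We use two known facts.

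*Codes.* For every power $\ell$ of 7, there is a curve over $\mathbb F$ with genus at most $\ell$ and more than $L=6\ell$ rational points (Garcia and Stichtenoth, 1996). Take the functions whose only pole is at one such point and has order at most $2\ell$, respectively $4\ell$, and evaluate them at $L$ other points. By Riemann–Roch, and after passing to a subcode, we get linear codes $C\subseteq D\subseteq\mathbb F^L$ such that $\dim C=\ell$, the distance of $D$ is at least $L/3$, and the coordinatewise product of any two words of $C$ lies in $D$. Exhaustive search finds such a pair in time $2^{O(\ell^2)}$. We order the coordinates so that every vector indexed by $[\ell]$ extends uniquely to a word of $C$.

*Testing.* Suppose $D$ has relative distance $\delta$. For any three-dimensional array, the average relative distance of its axis-parallel planes from $D^{\otimes2}$ is at least $\delta^3/18$ times its relative distance from $D^{\otimes3}$ (Viderman, 2011, Theorem 3.2).

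**Proof of Lemma 3** Replace each clause $x\vee y\vee z$ by the requirement that each of $(\bar x,a,b)$, $(b,y,c)$ and $(c,e,\bar z)$ contain exactly one true literal, where $a,b,c,e$ are new variables. This standard step preserves satisfiability.

Take a power of seven $\ell=\Theta(u^{1/3})$. Give each occurrence of a variable its own cell of $[\ell]^3$, so that the three cells of a triple have the same first coordinate. Let $\Pi$ cyclically permute the occurrences of each variable and fix the unused cells. By König's edge-coloring theorem, any permutation of a rectangular grid is a product of permutations within rows, within columns, and within rows. Hence $\Pi=\Pi_3\Pi_2\Pi_1$, where $\Pi_1,\Pi_3$ preserve the first coordinate and $\Pi_2$ preserves the other two.

The formula is satisfiable exactly when some arrays $U_0,U_1,U_2$ on $[\ell]^3$ satisfy five conditions. Four of them are
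$$U_0^2-U_0=0\ \text{ (entrywise)},\qquad U_1=\Pi_1U_0,\qquad U_2=\Pi_2U_1,\qquad U_0=\Pi_3U_2 .$$
The fifth says that the literals of each triple sum to 1. Each of the four affine conditions has an axis along which it takes the form
$$A_zU(z)-b_z=0\qquad(z\in[\ell]).$$
Here $U(z)$ lists the entries of the three arrays in the plane at position $z$, and the left side is indexed by $[\ell]^2$. Extend each entry of $A_z$ and $b_z$, as a function of $z$, to a word of $C$.

**The system.** The variables are the entries of 23 arrays on $[L]^3$. These are $U_0,U_1,U_2$ and, for each of the five conditions, four arrays $E,E_1,E_2,E_3$. For $z\in[L]$, let $U(z)$ list the entries in plane $z$ whose other two coordinates are in $[\ell]$. Each axis-parallel plane gives one affine constraint, with the following requirements on that plane.

1. Every array lies in $D^{\otimes2}$, and $U_0,U_1,U_2$ lie in $C^{\otimes2}$.
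2. For each condition, $E=E_1+E_2+E_3$, and $E_j$ vanishes wherever the $j$-th coordinate is in $[\ell]$.
3. If the plane is at position $z$ on the axis of an affine condition, then the array $E$ of that condition is the extension of $A_zU(z)-b_z$ to $C^{\otimes 2}$.

At each point we also require that the array $E$ of the quadratic condition equal $U_0^2-U_0$. This is a constant number of inequations. Properties (a) and (b) are immediate.

**Completeness.** Extend a solution $U_0,U_1,U_2$ to $C^{\otimes3}$ and define each $E$ as prescribed. By the product property $E\in D^{\otimes3}$, and $E$ vanishes on $[\ell]^3$. Write $D=C\oplus D_0$, where $D_0$ consists of the words that vanish on $[\ell]$. The $C^{\otimes3}$ component of $E$ is zero, and every other component has a factor $D_0$. This gives $E_1,E_2,E_3$. In particular, if some plane constraint has no solution, we may declare the formula unsatisfiable.

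**Soundness.** Suppose an assignment has defect at most $\xi L^3$. By the testing theorem, changing $O(\xi L^3)$ entries puts all the arrays in $D^{\otimes3}$. The defect remains $O(\xi L^3)$, and each violated plane now contributes at least $(L/3)^2$ to it. For a small enough absolute constant $\xi$, fewer than $L/3$ planes and fewer than $(L/3)^3$ points are violated.

A word of $D^{\otimes2}$ or $D^{\otimes3}$ that vanishes for more than $2L/3$ values of one coordinate is zero. Apply this in turn to:

- the result of applying a parity check of $C$ along an axis of $U_j$, which shows that $U_j\in C^{\otimes3}$;
- the array $E-E_1-E_2-E_3$, and each plane on which $E_j$ should vanish;
- the difference between $E$ and the array prescribed in requirement 3, which lies in $D^{\otimes3}$ by the product property.

Thus all plane constraints hold. For the quadratic condition, $E-U_0^2+U_0$ lies in $D^{\otimes3}$ and has weight below $(L/3)^3$, so it is zero. By requirement 2, every $E$ vanishes on $[\ell]^3$. Hence the five conditions hold there, and the formula is satisfiable. ■

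### 3.2 Making Local Views Uniform

We now split the variables into additive shares, as is usual in zero-knowledge proofs (see Ishai, Kushilevitz, Ostrovsky, and Sahai, 2007). Put $g=\Delta+1$ and $\Lambda=g+1$. Replace each variable $y$ by *shares* $y^1,\dots,y^g$, whose sum represents $y$.

For each constraint, define an affine map $\varphi$ from assignments of its scope to a linear space $M$.

- For an inequation, let $M=\mathbb F^2$ and $\varphi(y,y')=(y-\alpha,y'-\alpha')$. Introduce a variable $s$ that ranges over $GL_2(\mathbb F)$.
- For equations on $\sigma$ variables, keep at most $\sigma$ independent equations. Let $M$ be a linear code of dimension $\sigma$, length $O(\sigma)$ and distance at least $\sigma$. The Gilbert–Varshamov construction finds one in time $2^{O(\sigma)}$. Let $\varphi$ be the vector of residuals, encoded in $M$, and put $s=1$.

Let $\varphi_1=\varphi$, and let $\varphi_2,\dots,\varphi_g$ all be its linear part. Introduce vectors $z_0,\dots,z_g$, whose coordinates are new variables private to this constraint. Replace the constraint by $\Lambda$ *tests*. For $1\le h\le g$, the $h$-th *link test* requires
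$$z_{h-1},z_h\in M\qquad\text{and}\qquad z_h-z_{h-1}=s\,\varphi_h(y^h),$$
where $y^h$ lists the $h$-th shares of the scope. The *closing test* requires $z_0,z_g\in M$, together with $z_g=z_0$ for equations and $z_g\ne z_0$ for an inequation.

Let $V$ be the new set of variables. Then $|V|=\Theta(u)$. Each variable has fewer than $2^{23}$ values and occurs in at least one and at most $\Lambda$ tests. A *view* is a set of tests containing at most one test from each original constraint.

**Lemma 4** *There is an absolute constant $\varepsilon_0\in(0,1)$ for which the following hold.*

*(a) If the formula is unsatisfiable, every assignment to $V$ has defect at least $\varepsilon_0|V|$ with respect to the tests.*

*(b) If it is satisfiable, there is a random assignment to $V$ whose restriction to the variables of any view is uniform among the assignments that pass the tests of that view.*

**Proof** (a) Sum the shares to get an assignment $y$ to the original system. It suffices to show that the tests of each constraint contribute at least as much defect as the constraint does under $y$. If all its tests pass, adding the links gives $z_g-z_0=s\varphi(y)$, so the constraint holds. This settles inequations, which contribute at most 1.

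For equations, take a nearest passing assignment for each test. If two of these disagree on some $z_h$, their distances from the given assignment sum to at least $\sigma$. Otherwise they combine to pass all the tests. The corrected shares then sum to a solution of the constraint, and its distance from $y$ is at most the number of corrections.

(b) Fix a solution $y$. Choose uniform shares with the required sums. Independently for each constraint, choose $s$ and $z_0\in M$ uniformly, and let the links determine the other $z_h$.

A view contains at most $g-1$ shares of any variable, so the shares in it are independent and uniform. Now condition on all shares. The private variables of different constraints are independent. In a link test, $(s,z_{h-1})$ is uniform and determines $z_h$. In a closing test, $z_0$ is uniform and independent of $z_g-z_0=s\varphi(y)$. This difference is zero for equations and is a uniform nonzero vector for an inequation. ■

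### 3.3 Construction of the Table

**Parameters.** Fix $c\ge1$ with $\Lambda e^{-c}\le\varepsilon_0/3$. Fix an even integer $r$ so large that $\theta=(127/128)^{r/2-1}$ satisfies
$$100\,\Lambda^3c^2r\,\theta\le\varepsilon_0, \tag{1}$$
and put $B=400\Lambda r$. These are absolute constants. Let $p\le 1/(4\Lambda r)$ be the reciprocal of an integer, to be chosen in terms of $t$. Put
$$\lambda=1-(1-p)^r,\qquad T=\lceil c/\lambda\rceil,\qquad G=\frac{132\,T}{p}\,(16B)^{8B}\Big(\frac{16B}{p}\Big)^{16B},\qquad K=200k^2 .$$
Then $p\le\lambda\le rp$ and $G=O(p^{-16B-2})$. Note that $G$ does not depend on $k$. From now on, $o(\cdot)$ refers to $u\to\infty$ with $p$ and $k$ fixed.

A *$\beta$-random set* contains each element of $[K]$ independently with probability $\beta$. We write $\mu_\beta$ for its distribution, and $J+i$ for $J\cup\{i\}$.

**Views.** Choose views $1,\dots,K$ independently. Independently for each original constraint, a view takes a uniformly random one of its $\Lambda$ tests with probability $\Lambda\lambda$, and otherwise takes none. The *type* of a variable $y\in V$ is the set of views in which it occurs. It is a $\beta_y$-random set for some $\beta_y\in[\lambda,\Lambda\lambda]$. Define
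$$\nu=\frac12\,\mu_\lambda+\frac1{2|V|}\sum_{y\in V}\mu_{\beta_y}.$$
This is a mixture of distributions $\mu_\beta$ with $\lambda\le\beta\le\Lambda\lambda$. So for any nonnegative, nonincreasing function $f$ on the supersets of a set $Q$,
$$\sum_{I\supseteq Q}\nu(I)f(I)\le(\Lambda\lambda)^{|Q|}\;\mathbb E_{I\sim\mu_\lambda}f(I\cup Q). \tag{2}$$

Let $a_i$ be the number of assignments to the variables of view $i$ that pass its tests, and let $a=\max_i a_i$. With probability $1-o(1)$, the following hold.

- (V1) For every $I$, at most $2\nu(I)|V|$ variables have type $I$.
- (V2) For any $T$ views, the tests lying in none of them have total scope size at most $\varepsilon_0|V|/2$.
- (V3) For every $i$, we have $a/a_i=2^{o(u)}$.

Indeed, the expectation in (V1) is $(2\nu(I)-\mu_\lambda(I))|V|$. The expectation in (V2) is at most $\Lambda|V|(1-\lambda)^T\le\varepsilon_0|V|/3$. The numbers $\log a_i$ have equal expectations. Changing one random choice changes each of these quantities by at most a constant times the scope size of the constraint concerned. The squares of the scope sizes sum to $O(u^{5/3})$, so the bounded differences inequality gives deviations $o(u)$. We assume (V1)–(V3) from now on.

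**Rows.** Let $N$ be a multiple of $2p^{-rK}$ between $24|V|$ and $25|V|$. For each nonempty $I\subseteq[K]$, introduce a *padding* variable with $2^{N\mu_\lambda(I)}$ values. When $I=\{i\}$, multiply this number by $\lceil a/a_i\rceil$. *Block* $I$ consists of this padding and the variables of type $I$. By (V1) and (V3), for large $u$,
$$\text{block $I$ has at most }2^{4N\nu(I)}\text{ values.} \tag{3}$$
A *row of index $i$* is an assignment $Y=(Y_I)_{I\ni i}$ to the blocks $I\ni i$ that passes the tests of view $i$. The number of rows of each index lies between $R=a2^{\lambda N}$ and $2R$. By (2) and (3), it is also at most $2^{4\Lambda\lambda N}$.

**Patterns.** For each $J\ni i$, a row $Y$ of index $i$ has the *pattern* $Y|_J=(J,(Y_I)_{I\supseteq J})$ *at* $J$, of *weight* $\mu_p(J)$. The patterns of a row have total weight $p$. If $J$ is $p$-random, then $Y|_{J+i}$ is one of them, drawn in proportion to weight. For a set $S$ of rows, let $w(S)$ be the weight of the union of their sets of patterns.

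Write $Y\sim_JY'$ if both rows have a pattern at $J$ and the two patterns are equal. This is an equivalence relation on the rows with index in $J$. It is monotone: if $Y\sim_JY'$ and $J\subseteq J'$, then $Y\sim_{J'}Y'$.

**Definition 5 (Close rows)** *Rows $Y,Y'$ of indices $i,i'$ are* close *if $Y\sim_{J\cup J'\cup\{i,i'\}}Y'$ with probability at least $1/128$, where $J,J'$ are independent $p$-random sets.*

Let $\mathrm{sep}_\beta(Y,Y')$ be the probability that $Y\not\sim_{J\cup\{i,i'\}}Y'$ for a $\beta$-random $J$. A $\lambda$-random set is the union of $r/2$ independent pairs of $p$-random sets. If the union separates two rows, so does every pair. For close rows, a pair does so with probability at most $\min\{127/128,\mathrm{sep}_p\}$. Hence
$$\mathrm{sep}_\lambda(Y,Y')\le\theta\;\mathrm{sep}_p(Y,Y')\qquad\text{for close }Y,Y'. \tag{4}$$

**The table.**

1. *Mark* each pattern independently, a pattern at $J$ with probability $2^{-N\mu_p(J)/2}$. A row *survives* if all its patterns are marked.
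2. Simultaneously *delete* all surviving rows that are close to another surviving row of the same index. The remaining surviving rows are the $n$ *table rows*.
3. For each $J$ and each pattern at $J$ of some table row, create $p^{-K}\mu_p(J)$ columns. These have a 1 in the rows that have the pattern and a 0 elsewhere.

We measure costs in units of $p^{-K}$. The patterns common to all rows of a nonempty set $S$ weigh at most $p$, so
$$w(S)-p\le d(S)\le w(S). \tag{5}$$

### 3.4 Satisfiable Formulas Give Cheap Tables

**Lemma 6** *If the formula is satisfiable, then with probability at least $0.9-o(1)$ we have $n\ge k$ and $OPT\le2n$.*

**Proof** Let $x$ be the random assignment of Lemma 4(b), together with independent uniform paddings. For each $i$ it determines a row $x^i$, which is uniform among the rows of index $i$. It has one pattern $x|_J$ at each nonempty $J$. Call $x$ *fully marked* if all these patterns are marked. A fixed row survives with probability $q=2^{-Np/2}$. A fixed $x$ is fully marked with probability $q^*=2^{-N(1-\mu_p(\emptyset))/2}$. Note that $qR\ge1$.

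**A second moment bound.** Fix $i$. We consider two settings. In the first, $\mathcal J=\{J:i\in J\}$. In the second, $\mathcal J=\{J\ne\emptyset:i\notin J\}$, and $x$ is conditioned on $x^i=Y$ for a fixed row $Y$. In both, the paddings of the blocks in $\mathcal J$ are independent and uniform. Let
$$Z=\Pr_x\big[\,x|_J\text{ is marked for all }J\in\mathcal J\,\big],$$
which is a function of the marks. For independent copies $x,x'$, let $\mathcal U=\{J\in\mathcal J:x|_J=x'|_J\}$. Then
$$\mathbb EZ^2/(\mathbb EZ)^2=\mathbb E_{x,x'}\,2^{N\mu_p(\mathcal U)/2}.$$

The family $\mathcal U$ is closed upward within $\mathcal J$. Since $p\le\lambda\le1/4$, a monotone coupling of the coordinates other than $i$ gives $\mu_\lambda(\mathcal U)\ge\frac34\mu_p(\mathcal U)$. A particular family $\mathcal U$ occurs only if the paddings of all its blocks agree, which has probability at most $2^{-N\mu_\lambda(\mathcal U)}$. There are constantly many families, so the ratio above is at most
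$$1+\sum_{\mathcal U\ne\emptyset}2^{-N\mu_p(\mathcal U)/4}=1+o(1).$$
By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with probability $1-o(1)$, uniformly in $Y$.

The first setting shows that, with probability $1-o(1)$, at least $qR/2$ rows of each index survive. Call a surviving row $Y$ of index $i$ *light* if
$$\Pr_x[x\text{ is fully marked}\mid x^i=Y]<q^*/(2q).$$
In the second setting, $Z$ is independent of the survival of $Y$ and has mean $q^*/q$. So a row is light with probability $o(1)$, given that it survives.

**Few rows are deleted.** Condition on the survival of a row $Y$ of index $i$. For a close row $Y'\ne Y$ of the same index, let $\mathcal D=\{J\ni i:Y\not\sim_JY'\}$. This family contains $\{i\}$, and $\mu_p(\mathcal D)=p\cdot\mathrm{sep}_p(Y,Y')$. By (2), (4) and (1),
$$\nu(\mathcal D)\le\Lambda\lambda\,\mathrm{sep}_\lambda(Y,Y')\le\Lambda r\theta\,\mu_p(\mathcal D)\le\mu_p(\mathcal D)/16.$$
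The row $Y'$ agrees with $Y$ on all its blocks outside $\mathcal D$. By (3), at most $2^{N\mu_p(\mathcal D)/4}$ rows give this family $\mathcal D$. Each survives with conditional probability $2^{-N\mu_p(\mathcal D)/2}$. Summing over $\mathcal D$ shows that $Y$ is deleted with probability $o(1)$.

**Packing the rows.** By the preceding bounds and Markov's inequality, the following hold together with probability at least $0.9-o(1)$:

- at most $qR$ surviving rows are light or deleted;
- $n\ge KqR/2-qR\ge99k^2qR$;
- $\Pr_x[x\text{ is fully marked}]\le10q^*$.

Let $W$ be any set of more than $40kqR$ table rows that are not light. Then
$$\mathbb E_x\Big[\mathbf 1[x\text{ is fully marked}]\cdot|\{i:x^i\in W\}|\Big]\ge|W|\cdot\frac1{2R}\cdot\frac{q^*}{2q}>10kq^*.$$
So some $x$ has more than $k$ rows in $W$. Any $k$ of them form a cluster $S$ with $w(S)\le1$, since they have at most one pattern at each $J$.

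Remove such clusters as long as possible, and then put one back. The number of rows left over is at least $k$ and at most $42kqR\le n/(2k)$. Split them into clusters of sizes between $k$ and $2k-1$. Each of these has $w(S)\le2k$. By (5), the total cost is at most $n+2k\cdot n/(2k)=2n$. ■

### 3.5 Unsatisfiable Formulas Give Expensive Tables

Lemmas 7–10 assume that the formula is unsatisfiable.

**Lemma 7** *No $T$ table rows are pairwise close.*

**Proof** Such rows would have distinct indices, by the deletion step. Give each variable of $V$ the value assigned by the first of these rows that contains it, and an arbitrary value if there is none.

If $Y$ and $Y'$ disagree on a variable of type $I$, then $Y\not\sim_IY'$. By (V1), (2) and (4), each pair therefore disagrees on at most $2|V|(\Lambda\lambda)^2\theta$ variables. As $T\lambda\le2c$, at most $4c^2\Lambda^2\theta|V|$ variables are disputed in all. Each lies in at most $\Lambda$ tests, so by (1) the tests in the $T$ views contribute at most $\varepsilon_0|V|/25$ to the defect. By (V2), the other tests contribute at most $\varepsilon_0|V|/2$. This contradicts Lemma 4(a). ■

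Next we show that many rows cannot all draw a quarter of their weight from short lists of patterns. The proof passes to smaller sets of rows until doing so has little effect, in the spirit of the conditioning argument of Barak, Raghavendra, and Steurer (2011).

**Lemma 8** *Let $\mathcal L$ be a set of patterns with at most $B$ patterns at each $J$. Then fewer than $G$ table rows have patterns of total weight at least $p/4$ in $\mathcal L$.*

**Proof** We first describe a refinement step, which we will use twice. Let $S_0$ be a nonempty set of such rows. For $Z\subseteq S_0$, let $\mathcal L(Z)$ be the set of patterns in $\mathcal L$ that belong to rows of $Z$. Suppose $\mathcal L(S_0)$ weighs at most $W$. Let $\eta>0$ and $\gamma=p/(16W)$.

Start with $S=S_0$. While some $Z\subseteq S$ with $|Z|\ge\gamma|S|$ makes $\mathcal L(S)\setminus\mathcal L(Z)$ weigh more than $\eta$, replace $S$ by $Z$. This happens at most $W/\eta$ times, so at the end
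$$|S|\ge\gamma^{W/\eta}|S_0|.$$

Call a pattern of $\mathcal L$ *popular* if at least $\gamma|S|$ rows of $S$ have it. The unpopular patterns of $\mathcal L$ in a row of $S$ weigh at most $\gamma W=p/16$ on average. Hence at least half the rows of $S$ have popular patterns of total weight at least $p/8$. Call these rows *typical*.

For a popular pattern $z$, let $S_z$ be the set of rows of $S$ that have it, and let $\mathcal M_z=\mathcal L(S)\setminus\mathcal L(S_z)$. This set weighs at most $\eta$. Say that $z$ *reaches* $Y'\in S$ if the patterns of $Y'$ in $\mathcal M_z$ weigh at most $p/8$. In that case the patterns of $Y'$ in $\mathcal L(S_z)$ weigh at least $p/8$. We claim:

(∗) *If the popular patterns of $Y$ that reach $Y'$ weigh at least $p/16$, then $Y$ and $Y'$ are close.*

Let $i,i'$ be the two indices, and let $J,J'$ be independent and $p$-random. With probability at least $1/16$, the pattern $z=Y|_{J+i}$ is popular and reaches $Y'$. Given this, with probability at least $1/8$ some $Y''\in S_z$ has the pattern $Y'|_{J'+i'}$. Then $Y\sim_{J+i}Y''\sim_{J'+i'}Y'$, and monotonicity gives $Y\sim_{J\cup J'\cup\{i,i'\}}Y'$. This proves (∗).

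Now suppose there are $G$ rows as in the statement. Put $G_1=2(16B)^{8B}$. One of two cases occurs.

(a) *Some $G_1$ of the rows have the same index $i$.* Take them as $S_0$. Their patterns are all at sets containing $i$, so we may use $W=Bp$. With $\eta=p/8$ we get $|S|\ge2$, and every popular pattern reaches every row of $S$. By (∗), a typical row is close to another row of the same index. This contradicts the deletion step.

(b) *Some $G/G_1$ of the rows have distinct indices.* Take them as $S_0$, with $W=B$ and $\eta=1/16$. Then $|S|\ge66T/p$.

Fix a popular $z$, and let $\mathcal U$ be the family of sets $J$ at which $\mathcal M_z$ has a pattern. Then $\mu_p(\mathcal U)\le1/16$. The functions $\chi_j(J)=(\mathbf 1[j\in J]-p)/\sqrt{p(1-p)}$ are orthonormal under $\mu_p$. If $z$ fails to reach a row of index $j$, then $\mu_p(\{J\in\mathcal U:j\in J\})>p/8$, and so $\langle\mathbf 1_{\mathcal U},\chi_j\rangle\ge\sqrt p/16$. By Bessel's inequality, $z$ fails to reach at most $16/p$ rows.

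Average this bound over the popular patterns of a typical row $Y$. All but at most $32/p$ rows of $S$ are reached by at least half of these patterns, by weight. By (∗), all those rows are close to $Y$. There are at least $33T/p\ge T(32/p+1)$ typical rows, so we can greedily choose $T$ that are pairwise close. This contradicts Lemma 7. ■

The random marks exclude sets of rows that have a large union but a short description. Let $\mathrm{cl}_I(F)$ be the number of classes of $\sim_I$ among the rows of $F$ with index in $I$. Thus $w(F)=\sum_I\mu_p(I)\,\mathrm{cl}_I(F)$.

**Lemma 9** *With probability $1-o(1)$, every set $F$ of at most $k$ surviving rows satisfies*
$$\sum_I\nu(I)\,\mathrm{cl}_I(F)\ge w(F)/16. \tag{6}$$

**Proof** The *shape* of a nonempty list of at most $k$ rows consists of their indices and all the relations $\sim_I$ among them. There are constantly many shapes, and the shape determines both sides of (6).

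A list of a given shape is specified by one value of block $I$ for each class of $\sim_I$. If the shape violates (6), then by (3) it has at most $2^{Nw(F)/4}$ lists. Each list survives with probability $2^{-Nw(F)/2}$. Since $w(F)\ge p$, a union bound finishes the proof. ■

**Lemma 10** *If the conclusion of Lemma 9 holds, every set $S$ of $k$ table rows has $w(S)\ge pk/(4G)$.*

**Proof** For a set $F$ of rows and $Y\in F$ of index $i$, let $\deg_F(Y,J)$ be the number of $Y'\in F$ with $Y'\sim_{J+i}Y$. It is at least 1 and is nondecreasing in $J$. Below, $J$ is $p$-random. Call a nonempty set $F$ a *$b$-core* if
$$\Pr_J[\deg_F(Y,J)<b]\le1/4\qquad\text{for all }Y\in F.$$

If $F$ contains no $(b+1)$-core, then
$$w(F)\ge p|F|/(4b). \tag{7}$$
To see this, remove the rows of $F$ one at a time. At each step some row has patterns of total weight more than $p/4$ that each belong to at most $b$ of the remaining rows. Remove that row and charge those patterns. No pattern is charged more than $b$ times, which gives (7).

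The set $S$ is a 1-core. Let $b$ be the largest integer for which $S$ contains a $b$-core $F$. If $b<G$, then (7) applied to $S$ proves the lemma. Suppose that $b\ge G$. We will show that $F$ violates (6). Note that (7) also applies to $F$.

**Large classes grow.** Let $Y\in F$ have index $i$, and let $I\ni i$ satisfy $\deg_F(Y,I)\ge b$. We claim that
$$\Pr_J[\deg_F(Y,I\cup J)>Bb]\ge1/2. \tag{8}$$
Suppose not. Let $S_0$ be the class of $Y$ in $F$ under $\sim_I$, so that $|S_0|\ge G$. For each $J$ with $\deg_F(Y,I\cup J)\le Bb$, put into $\mathcal L$ those patterns at $J$ of rows of $S_0$ that belong to at least $b$ rows of $F$.

Every row of $F$ with such a pattern is equivalent to $Y$ at $I\cup J$. Hence $\mathcal L$ has at most $B$ patterns at $J$. If $Y'\in S_0$ has index $i'$, then $i'\in I$, so $I\cup(J+i')=I\cup J$. By the core property, $Y'|_{J+i'}\in\mathcal L$ with probability at least $1/2-1/4$. This contradicts Lemma 8 and proves (8).

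**There are few classes.** Fix $Y\in F$. Let $J_1,\dots,J_r$ be independent $p$-random sets, and put $D_j=\deg_F(Y,J_1\cup\dots\cup J_j)$. Whatever the earlier sets are, the next set brings the degree to at least $b$ with probability at least $3/4$. By (8), the set after that then brings it above $Bb$ with probability at least $1/2$. Therefore
$$\Pr[D_r\le Bb]\le(5/8)^{r/2}\le\theta.$$
If $D_r<b$, then $\deg_F(Y,J_j)<b$ for $j=2,\dots,r$. Since $D_r\ge D_1$, independence gives
$$\mathbb E\big[\mathbf 1[D_r<b]/D_r\big]\le4^{1-r}\,\mathbb E[1/D_1]\le\theta\,\mathbb E[1/D_1].$$
Splitting into the ranges $D_r<b$, $b\le D_r\le Bb$ and $D_r>Bb$, we obtain
$$\mathbb E[1/D_r]\le\theta\,\mathbb E[1/D_1]+(\theta+1/B)/b .$$

Now $\mathrm{cl}_I(F)$ is the sum of $1/\deg_F(Y,I)$ over the rows $Y\in F$ with index in $I$. In particular, $w(F)=p\sum_Y\mathbb E[1/D_1]$. Using (2), $\lambda\le rp$, (7) and (1),
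$$\sum_I\nu(I)\,\mathrm{cl}_I(F)\le\Lambda rp\sum_{Y\in F}\mathbb E[1/D_r]\le\Lambda r\Big(5\theta+\frac4B\Big)w(F)\le0.06\,w(F).$$
This contradicts (6). ■

**Proof of Theorem 1** Put $\kappa=1/(16B+5)$ and $1/p=\lfloor t^{1/(16B+4)}\rfloor$. For large $t$ this value of $p$ is admissible, and $t>16G/p$ because $G=O(p^{-16B-2})$. In particular, $k\ge8G$.

Suppose the algorithm in the theorem exists. Given a formula, construct the table, and reject if $n<k$. Otherwise run the algorithm, and accept if it returns a feasible solution of cost at most $2nk/t$.

By Lemma 6, a satisfiable formula is accepted with probability at least $\frac23(0.9-o(1))>\frac12$. For an unsatisfiable formula, apply Lemmas 9 and 10 and inequality (5). With probability $1-o(1)$, every cluster $S$ of at least $k$ rows has
$$d(S)\ge\frac{pk}{4G}-p\ge\frac{pk}{8G}>\frac{2k}t,$$
and then we reject. Two independent repetitions give bounded error.

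There are at most $K2^{4\Lambda rpN}=2^{O(pu)}$ rows before marking, and each has a number of ones that is independent of $u$. The construction takes time $2^{o(u)}$ plus a polynomial in this number of rows. The whole procedure therefore takes time $2^{O(pt^\kappa u)}$ for large $u$, with an absolute constant in the exponent. Since $pt^\kappa\to0$ as $t\to\infty$, this contradicts randomized ETH once $t_0$ is large enough. ■

## 4. Improved Algorithm for General k-Anonymity

We now allow arbitrary alphabets and generalization hierarchies. Fix an integer $t$ with $2\le t\le k$, and let $H_t=1+\frac12+\dots+\frac1t$.

The function $d$ is monotone. If $S$ and $S'$ intersect, then $h_j(S\cup S')=\max\{h_j(S),h_j(S')\}$, so
$$d(S\cup S')\le d(S)+d(S'). \tag{9}$$
In particular, $d(x,y)=d(\{x,y\})$ obeys the triangle inequality. Following Aggarwal et al. (2005), define the *charge* of a row to be $d(C)$, where $C$ is its cluster in a fixed optimal solution. The charges sum to $OPT$. The *weight* of a family of sets of rows is the sum of their values $d(S)$.

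**Idea Behind the Algorithm.** A partition of weight $W$ into clusters of size between $k$ and $O(k)$ costs $O(kW)$. The forest algorithm of Aggarwal et al. achieves $W\le OPT$ by letting each row pay for one connection. We first form groups of at least $t$ rows by the set cover method of Meyerson and Williams (2004) and Gionis and Tassa (2009). Each group then pays for only one connection. The groups are connected to well-separated centers, chosen by a rule like that of Mettu and Plaxton (2003).

### 4.1 Forming Groups

The following uncrossing step is due to Meyerson and Williams (2004).

**Lemma 11** *Let $b\ge2a-1$. A cover of the rows by sets with sizes in $[a,b]$ can be turned, in polynomial time, into a partition with sizes in $[a,b]$ and no larger weight.*

**Proof** Suppose two sets share a row. If one has more than $a$ rows, remove the shared row from it. Otherwise replace both by their union, which has at most $2a-1$ rows. By monotonicity and (9), the weight does not increase. The sum of the sizes decreases at every step. ■

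**Lemma 12** *In time $n^t$ times a polynomial, one can partition the rows into* groups *with sizes in $[t,2t-1]$ and total weight at most $H_t\cdot OPT/t$.*

**Proof** Consider weighted set cover with all $t$-subsets $S$ of the rows, at cost $d(S)$. Give each $t$-subset of an optimal cluster $C$ the coefficient $1/\binom{|C|-1}{t-1}$. This is a fractional cover of cost at most $\sum_C|C|\,d(C)/t=OPT/t$. For sets of size $t$, the greedy algorithm finds a cover within a factor $H_t$ of the fractional optimum (Chvátal, 1979). Now apply Lemma 11. ■

### 4.2 Connecting the Groups

**Algorithm CONNECT**

1. For each row $x$, start with $S(x)=\{x\}$. While $|S(x)|<k$, add to $S(x)$ a set $A$ of $\min\{t-1,k-|S(x)|\}$ new rows that minimizes $d(A\cup\{x\})$. Let $\rho(x)$ be the largest of these minima.
2. Scan the rows in nondecreasing order of $\rho$. If an earlier center $z$ has a row $y\in S(z)$ with $d(x,y)\le2\rho(x)$, *attach* $x$ to $z$. Otherwise make $x$ a *center*, attached to itself.
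3. In each group, choose a row of least $\rho$ as its *leader*. Send the group to the center to which its leader is attached.
4. At each center $z$, collect the groups into *batches*, closing a batch as soon as it has at least $k$ rows. At most one batch stays open. For each batch, open or closed, form its union with $S(z)$.
5. Apply Lemma 11 to these unions, with $a=k$ and $b=4k$.

**Lemma 13** *For every row $x$, the number $\rho(x)$ is at most the charge of $x$, and $d(S(x))\le(2k/t)\rho(x)$. Moreover, $\sum_{z\text{ a center}}d(S(z))\le4\,OPT/t$.*

**Proof** In each round of Step 1, the optimal cluster of $x$ has at least $k-|S(x)|$ rows outside $S(x)$. So each minimum is at most the charge of $x$. There are $\lceil(k-1)/(t-1)\rceil\le2k/t$ rounds, and (9) gives the bound on $d(S(x))$.

Let $z$ be a center and let $y\in S(z)$. Since $d(z,y)\le\rho(z)$, the row $y$ is not in the set of any earlier center. Hence the sets of the centers are disjoint. Also $\rho(y)\ge\rho(z)/2$. Otherwise $y$ was scanned before $z$, so it is within distance $2\rho(y)<\rho(z)$ of the set of a center that precedes $z$. Then $z$ is within distance $2\rho(z)$ of that set and would not be a center.

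It follows that $\sum_z\rho(z)\le\frac2k\sum_y\rho(y)\le\frac2k\,OPT$. Multiplying by $2k/t$ gives the last claim. ■

**Theorem 14** *For $2\le t\le k$, there is a deterministic algorithm for $k$-Anonymity with Generalization with approximation ratio $4(H_t+8)k/t$, whose running time is $n^t$ times a polynomial in the input size. In particular, for every fixed $\varepsilon>0$ there is a polynomial-time algorithm whose ratio is at most $\varepsilon k$ for all sufficiently large $k$.*

**Proof** The unions in Step 4 cover all rows. Their sizes lie between $k$ and $k+(k-1)+(2t-1)\le4k$. Let $x_P$ be the leader of group $P$. By (9), the union formed from a batch at $z$ has weight at most
$$d(S(z))+\sum_{P\text{ in the batch}}\big(d(P)+2\rho(x_P)\big).$$
We sum these terms over all batches.

(a) The terms $d(P)$ total at most $H_t\cdot OPT/t$, by Lemma 12.

(b) Since $\rho(x_P)\le\frac1t\sum_{y\in P}\rho(y)$, the terms $2\rho(x_P)$ total at most $2\,OPT/t$.

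(c) A closed batch at $z$ has at least $k$ rows $y$, each with $\rho(y)\ge\rho(z)$. Its term $d(S(z))$ is therefore at most $\frac2t\sum_{y\text{ in the batch}}\rho(y)$. These terms total at most $2\,OPT/t$.

(d) For open batches, the terms $d(S(z))$ total at most $4\,OPT/t$, by Lemma 13.

The final partition thus has weight at most $(H_t+8)\,OPT/t$, and its clusters have at most $4k$ rows. This gives the ratio. Only Lemma 12 and Step 1 enumerate subsets, and those have size at most $t$. For the last statement, fix $t$ with $4(H_t+8)/t\le\varepsilon$. ■

## 5. Conclusion and further research directions

For every $\varepsilon>0$, ratio $\varepsilon k$ is achievable for $k$-Anonymity in polynomial time once $k$ is large. Under randomized ETH, no ratio $o(k)$ is achievable in polynomial time, even for suppression in binary tables. Under this hypothesis, the linear barrier that Aggarwal et al. (2005) found for their graph representation applies to all polynomial-time algorithms.

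Two questions remain. The first is the exact price of saving a factor $t$ when $k$ is large. Theorem 14 does so with exponent $O(t\log t)$ in the running time, while Theorem 1 excludes only the exponent $t^\kappa$ for a small $\kappa$. The second is whether the hypothesis can be weakened. Our proof relies on random marks and on a constraint system of linear size, and we do not know how to obtain Corollary 2 from deterministic ETH or from $\mathrm{FPT}\ne\mathrm W[1]$.
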